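# Rare Events from Mean-Square Scores: The Critical Rényi Order of Denoising Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rényi divergence guarantees for denoising diffusion probabilistic models (DDPMs) certify that rare events are not lost. The existing guarantee requires the score error to have a small cumulant generating function, whereas training controls only its mean square. We determine what mean-square accuracy can deliver.

We first prove a self-correction theorem. An oracle that approximates a Lipschitz map on all but an inverse-polynomial fraction of Gaussian space can be converted, with polynomially many queries, into one whose error has dimension-free sub-Gaussian tails. This yields a polynomial-time corrector for DDPMs. Suppose that the target has an $L$-Lipschitz score and is a finite mixture of distributions with Gaussian concentration at scale $\sigma$, and let $\kappa=L\sigma^2$. From arbitrary score estimates with inverse-polynomial $L^2$ error, the corrected sampler converges in Rényi divergence of order $1+1/(200\kappa)$.

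The dependence on $\kappa$ is optimal. Above order $\kappa/(\kappa-1)$, every procedure incurs divergence $\Omega(d)$ on some strongly log-concave target, even with exponentially many samples and exponentially accurate scores. For such targets this threshold is exact: below it, the unmodified DDPM converges under $L^2$ accuracy whenever the estimates obey the Lipschitz bounds of the true scores.

**Index Terms**—Rényi divergence, denoising diffusion probabilistic models, score estimation error, self-correction, concentration of measure.

## I. Introduction

DDPMs [1], [2] generate samples by reversing a noising process, using learned estimates of its score functions. A strength of their convergence theory is that its hypothesis matches the training objective: a small $L^2$ score error implies a small error in total variation (TV) distance and in Kullback–Leibler (KL) divergence [4], [5]. However, these guarantees say little about events whose probability lies far below the error level.

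Liu, Mazuelas, Yu, Liao, Wang and Shen [3] addressed this limitation by bounding the Rényi divergence of the target from the generated distribution. The score error enters their bound through its cumulant generating function (CGF), and they left open whether this requirement can be refined. The question is central. The CGF is sensitive to the same rare regions that the guarantee is meant to protect, and those regions contain no training data.

An $L^2$-accurate estimate in dimension $d$ can be badly wrong on a region of probability $d^{-100}$. A Rényi guarantee constrains events of probability $e^{-d}$ inside that region. We show that a sampler can cover these events without being told where the estimate is wrong, and we identify the order at which this becomes impossible. Our contributions are as follows.

- We prove that CGF accuracy can be produced from average accuracy in polynomial time, for any Lipschitz map on Gaussian space (Theorem 4). The sub-Gaussian constant depends on neither the input nor the output dimension.

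- We construct a corrector that gives DDPMs a Rényi guarantee of order $1+1/(200\kappa)$ under the usual $L^2$ assumption (Theorem 7 and Corollary 8). The estimates may be discontinuous, the target may be multimodal, and only the noiseless score must be Lipschitz. To our knowledge, no Rényi guarantee of a dimension-free order above one was known under $L^2$ accuracy.

- We prove that no procedure can exceed order $\kappa/(\kappa-1)$. If Gaussian concentration is weakened to the sub-Gaussian condition of [3], no fixed order above one is attainable (Theorem 9).

- For strongly log-concave targets, we prove that the unmodified DDPM attains every order below $\kappa/(\kappa-1)$ when the estimates are Lipschitz-constrained. The bound is linear in the mean-square error, with a dimension-free constant (Theorem 11).

Section II discusses earlier work, and Section III fixes the model. Section IV states the results and outlines the main argument. Sections V and VI discuss limitations and conclude. The full proofs are in the appendices.

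### Notations

The standard Gaussian distribution on $\mathbb R^n$ is $\xi^n$, and $\Xi,\Xi_1,\Xi_2,\dots$ are independent standard Gaussian vectors. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector $Y$,
$$\|Y\|_2=(\mathbb E|Y|^2)^{1/2},\qquad \|Y\|_\psi=\inf\{a>0:\mathbb Ee^{|Y|^2/a^2}\le2\}.$$
The Hölder conjugate of $\alpha>1$ is $\alpha^*=\alpha/(\alpha-1)$. Unless stated otherwise, $C$ is a universal constant that may change between occurrences. All maps and sets are Borel.

## II. Related Work

*a) TV distance and KL divergence:* Polynomial guarantees under $L^2$ score accuracy were proved in [4], [5], [6]. Recent work gives sharp rates for DDPMs [7], high-accuracy samplers [8], and the trade-off between score accuracy and query complexity [9]. These results do not bound the output's Rényi divergence of any order above one. Our corrector can be appended to any sampler that is sufficiently accurate in TV. Its analysis borrows the device of excluding a bad set from [6].

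*b) Rényi divergence:* With exact scores, Rényi guarantees for Langevin algorithms are well developed [10], [11]. With inexact scores, Yang and Wibisono [12] assume an $L^\infty$ error bound. The closest work is [3], which assumes a CGF bound, a sub-Gaussian target, and Lipschitz scores at all noise levels. Gu, Tian, Yang and Zhu [13] show that an $L^p$-accurate estimate of the noiseless score alone does not suffice even for TV sampling. Our corrector avoids their obstruction because the DDPM supplies an accurate starting point.

*c) Self-correction:* Repairing an oracle that is usually right goes back to Blum, Luby and Rubinfeld [14]. Local Lipschitz filters for real-valued functions on the hypercube need a number of queries exponential in the size of the range [15]. Lange, Marcussen and Vasilyan [16] construct a local corrector for real-valued functions in Gaussian space. We treat vector-valued maps and ask only for sub-Gaussian error tails, rather than a Lipschitz output. Steering a random input online by the conditional expectation of a final cost is an idea from computational concentration of measure [17]. In our setting the set to be avoided is unknown, and we steer by an observable Jacobian penalty. The analysis uses Föllmer's entropy formula [18].

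*d) Harnack inequalities:* The combination of a dimension-free Harnack inequality with Gaussian concentration is due to Wang [19]. Altschuler and Chewi [11] use a related regularization to pass from sub-Gaussian couplings to Rényi bounds. Those arguments use the exact drift. We transfer such an inequality to a process that can be run with a corrupted drift.

## III. Problem Formulation

### A. Denoising Diffusion Probabilistic Models

Let $\mu\propto e^{-V}$ be the target on $\mathbb R^d$, and let $m_2=\mathbb E_\mu|X|^2$. The forward Ornstein–Uhlenbeck (OU) process is
$$\mathrm dX^{\rm OU}_t=-X^{\rm OU}_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0^{\rm OU}\sim\mu .$$
Its law at time $t$ is $p_t$, and its score is $s_t=\nabla\log p_t$. Given estimates $S_t$ and a grid $0=t_0<\dots<t_K\le T$, the DDPM starts from $\widehat X_0\sim\xi^d$ and follows
$$\mathrm d\widehat X_t=\big(\widehat X_t+2S_{T-t_k}(\widehat X_{t_k})\big)\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad t\in[t_k,t_{k+1}).\tag{1}$$
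Its output law is denoted by $\nu$.

**Definition 1 (Score Estimation Error).** The estimates are *$\varepsilon_{\rm sc}$-accurate* if $\mathbb E_{p_t}|S_t-s_t|^2\le\varepsilon_{\rm sc}^2$ at every noise level $t$ that the sampler queries.

### B. Rényi Divergence

**Definition 2 (Rényi Divergence).** For $\alpha>1$ and $P\ll Q$,
$$\mathcal R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P\Big[\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^{\alpha-1}\Big].$$
If $P\not\ll Q$, the divergence is infinite.

The divergence is nondecreasing in $\alpha$ [20]. By Hölder's inequality, every event $A$ satisfies
$$Q(A)\ge e^{-\mathcal R_\alpha(P\|Q)}\,P(A)^{\alpha^*}.\tag{2}$$
Thus any dimension-free order above one gives a dimension-free power law for all rare events. The standard DDPM has no such guarantee under Definition 1.

**Proposition 3.** *Let $\mu=\xi^d$, $\alpha>1$ and $\varepsilon_{\rm sc}>0$. If the last step $h$ satisfies $e^{2h}-1<1/\alpha^*$, then some $\varepsilon_{\rm sc}$-accurate estimates give $\mathcal R_\alpha(\mu\|\nu)=\infty$.*

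*Proof.* Use exact scores, except in the last step on $\{|x|>r\}$. There, use the linear field that makes the conditional mean of the output zero. The $L^2$ error tends to zero as $r\to\infty$. The output is a bounded vector plus independent Gaussian noise of variance $e^{2h}-1$, so $\int\mu^\alpha\nu^{1-\alpha}$ diverges. ∎

## IV. Main Results

Section IV-A presents the self-correction theorem, which is independent of diffusion models. Section IV-B applies it to DDPMs, and Section IV-C explains the proofs. Section IV-D identifies the critical order.

### A. Self-Correction of Lipschitz Maps

**Theorem 4 (Self-Correction).** *Let $\ell>0$, $R\ge1$, $\eta\in(0,1)$ and $\mathsf M=2ndR/\eta$. There is a randomized algorithm* Correct*, with oracle access to a map $G:\mathbb R^n\to\mathbb R^d$, that uses at most $\mathsf M^C$ queries and standard matrix operations and has the following property.*

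*Suppose that $F:\mathbb R^n\to\mathbb R^d$ is $\ell$-Lipschitz, that $|F(0)|\le\ell R$, and that*
$$\xi^n\big(|G-F|>\ell\delta\big)\le\delta\quad\text{for some }\delta\le\mathsf M^{-C}.$$
*Then the output $\widetilde F(X)$ on input $X\sim\xi^n$ satisfies*
$$\log\mathbb E\exp\Big(\frac{|\widetilde F(X)-F(X)|^2}{25\,\ell^2}\Big)\le\eta .\tag{3}$$
*The expectation includes the randomness of the algorithm.*

*Remark 1.* The oracle may be arbitrary on a set of measure $\delta$. After correction, an error larger than $\ell r$ has probability at most $e^{\eta-r^2/25}$ for every $r$. This includes probabilities exponentially smaller than $\delta$.

### B. Rényi Divergence Error of the Corrected DDPM

**Assumption 5 (Data Distribution).** The target is a mixture $\mu=\sum_iw_i\mu_i$ with all $w_i\ge w>0$. For every $i$, every 1-Lipschitz $f$ and every $\lambda\in\mathbb R$,
$$\mathbb E_{\mu_i}e^{\lambda(f-\mathbb E_{\mu_i}f)}\le e^{\lambda^2\sigma^2/2}.$$

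This holds if each component satisfies a log-Sobolev inequality with constant $\sigma^2$, and in particular if each is $\sigma^{-2}$-strongly log-concave [21]. It places no restriction on the locations of the components.

**Assumption 6 (Lipschitz Score Function).** The map $\nabla V$ is $L$-Lipschitz.

Set $\kappa=\max\{1,L\sigma^2\}$. The corrector takes a sampler with law $\nu$, an estimate $S$ of $-\nabla V$, and a probability $\vartheta$. We describe it after the rescaling $x\mapsto\sqrt L\,x$, which makes $L=1$.

**Algorithm 1 (Self-Corrected Langevin Step).** Let $N=\lceil500d/w\rceil$ and $h=1/(16N)$.

1. Draw $y\sim\nu$. With probability $1-\vartheta$, return $y$.
2. For $z=(z_1,\dots,z_k)\in\mathbb R^{kd}$, define the oracle $G_k(z)=S(\hat x_k)$, where
$$\hat x_0=y,\qquad \hat x_{j+1}=\hat x_j+hS(\hat x_j)+\sqrt{2h}\,z_{j+1}.\tag{4}$$
3. Draw $\Xi_1,\dots,\Xi_N$ and put $\widetilde F_0=S(y)$. For $1\le k<N$, let $\widetilde F_k$ be the output of Correct with oracle $G_k$ and input $(\Xi_1,\dots,\Xi_k)$. Use $\ell=2/5$, $R=5\sqrt{8d/w}$ and $\eta=1/2$.
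4. Return $y+h\sum_{k=0}^{N-1}\widetilde F_k+\sqrt{2h}\sum_{k=1}^N\Xi_k$.

**Theorem 7 (From TV to Rényi Divergence).** *Suppose that Assumptions 5 and 6 hold. Let $\epsilon\in(0,1)$ and $0<\vartheta\le\epsilon/8$. Suppose that*
$$\operatorname{TV}(\nu,\mu)\le\delta,\qquad\mu\big(|S+\nabla V|>\sqrt L\,\delta\big)\le\delta,\qquad\delta\le\Big(\frac{w\vartheta}{d\kappa}\Big)^C.\tag{5}$$
*Then Algorithm 1 makes at most $(2d/w)^C$ queries to $S$, and its output law $\widehat\mu$ satisfies*
$$\mathcal R_\alpha(\mu\|\widehat\mu)\le\epsilon\qquad\text{for all }1<\alpha\le1+\frac1{200\kappa}.\tag{6}$$
*Moreover, every event $A$ satisfies*
$$\widehat\mu(A)\ge\frac{\vartheta w}6\Big(\frac{\mu(A)}2\Big)^{82\kappa}.\tag{7}$$

**Corollary 8 (Rényi Convergence under $L^2$ Score Accuracy).** *Suppose that Assumptions 5 and 6 hold, and let $\epsilon,\vartheta$ be as above. Put $\mathsf M=(d+L+m_2)\kappa/(w\vartheta)$. There is a grid with $K\le\mathsf M^C$ and $t_*=T-t_K>0$ such that the following holds. For any $\mathsf M^{-C}$-accurate estimates, the DDPM (1), followed by Algorithm 1 with $S=S_{t_*}$, satisfies (6) and (7).*

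*Remark 2 (Cost).* Step 1 forms a defensive mixture, as in importance sampling [22]. If $\vartheta\le(2d/w)^{-C}$, the corrector adds at most one score evaluation per sample in expectation. This choice is compatible with an inverse-polynomial score accuracy.

### C. Technique Overview

The algorithm Correct cannot observe the error $G-F$. It can observe whether the Jacobian of a slightly smoothed $G$ has norm above $\ell$. It reveals the input gradually along a Brownian bridge and maintains a shadow path, which is pushed down the gradient of the expected future excess of this norm. It then queries $G$ at the end of the shadow path.

To analyze a rare set of inputs, we tilt the input law toward it. This adds a drift $u$ whose energy is twice the KL cost of the tilt. If $v$ is the push, $\lambda$ its strength, and $q_t$ the expected excess, then Itô's formula gives, up to small errors,
$$\mathbb E\int_0^t|u+v|^2+\mathbb E\int_0^t|v|^2+2\lambda\,\mathbb Eq_t\le\mathbb E\int_0^t|u|^2.$$
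Each term has a separate use. The second keeps the shadow near the input. The third keeps the error's Jacobian essentially bounded along the shadow's continuations. The first then limits how much error can accumulate. The squared error is therefore at most a constant times the KL cost, up to a small additive term, which is the dual form of (3).

For Theorem 7, the drifts of a short Langevin run are Lipschitz functions of the driving noise. Theorem 4 gives them the CGF accuracy needed for a Girsanov argument, provided that the starting point is typical. A Harnack inequality compares any other starting point with a typical one. Assumption 5 controls the distance between them, and this is the only source of the factor $\kappa$ in the order.

### D. The Critical Order

Let $\mathcal C(L,\sigma)$ be the class of targets for which $V$ is $\sigma^{-2}$-strongly convex and $\nabla V$ is $L$-Lipschitz. Its members satisfy Assumptions 5 and 6 with $w=1$. A *learner* is any randomized rule that maps training samples and score estimates to a distribution $\widehat\mu$. Its running time is unrestricted.

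**Theorem 9 (Impossibility above the Critical Order).** *Fix one of the following settings.*

*(i) The target class is $\mathcal C(1,\sqrt\kappa)$ with $\kappa>1$, and $\alpha>\kappa^*=\kappa/(\kappa-1)$.*

*(ii) The target class consists of the distributions with a 1-Lipschitz score and $\mathbb E_\mu e^{\langle z,X\rangle}\le e^{2|z|^2}$ for all $z$, and $\alpha>1$ is arbitrary.*

*There is $c>0$ such that, for all large $d$, the class contains a family with the following properties.*

1. *For every member, the estimates $S_t(x)=-x$ satisfy $\mathbb E_{p_t}|S_t-s_t|^p\le e^{-cd}$ for all $t\ge0$ and $1\le p\le\sqrt d$.*
2. *For every learner given these estimates and at most $e^{cd}$ independent samples, some member has $\mathcal R_\alpha(\mu\|\widehat\mu)\ge cd$ with probability at least $1-e^{-cd}$.*

*Remark 3.* For $\kappa\ge2$, Corollary 8 and part (i) show that the best attainable value of $\alpha-1$ is of order $1/\kappa$. Part (ii) explains why Assumption 5 concerns Lipschitz functions and not only linear ones.

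For $\mu\in\mathcal C(L,\sigma)$, apply the Brascamp–Lieb and Cramér–Rao inequalities to the law of $X_0^{\rm OU}$ given $X_t^{\rm OU}$. This gives the standard bounds
$$a_tI\preceq-\nabla s_t\preceq b_tI,\qquad a_t=\frac1{1+(\sigma^2-1)e^{-2t}},\quad b_t=\frac1{1+(L^{-1}-1)e^{-2t}}.\tag{8}$$

**Definition 10 (Admissible Estimates).** An estimate $S_t$ is *admissible* if $x\mapsto S_t(x)+\frac{a_t+b_t}2x$ is $\frac{b_t-a_t}2$-Lipschitz.

The true scores are admissible by (8), and so are the estimates in Theorem 9(i). Admissible estimates need not be gradients.

**Theorem 11 (Convergence below the Critical Order).** *Let $\mu\in\mathcal C(L,\sigma)$ with $\kappa=L\sigma^2>1$, and let $1<\alpha<\kappa^*$. There is $C_\alpha$, depending only on $\alpha$, $L$ and $\sigma$, with the following property. Run (1) with $t_K=T\ge C_\alpha$, uniform step $h\le1/C_\alpha$, and admissible $\varepsilon_{\rm sc}$-accurate estimates. Then*
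$$\mathcal R_\alpha(\mu\|\nu)\le C_\alpha\big(e^{-2T}(d+m_2)+T\varepsilon_{\rm sc}^2+Tdh\big).\tag{9}$$

*Remark 4.* The bound (9) has the same three error sources as the bound of [3], with the mean-square error in place of the CGF. The number $\kappa^*$ is the classical order at which $\mathcal R_\alpha(\mathcal N(0,\kappa)\|\mathcal N(0,1))$ becomes infinite [20]. Theorems 9 and 11 show that, for admissible estimates, it is also the order at which $L^2$ accuracy stops being sufficient.

## V. Discussion

*a) Target distribution:* For a single component, Assumption 5 is stronger than the sub-Gaussian assumption of [3]. Theorem 9(ii) shows that some strengthening is necessary under Assumption 6. For mixtures, the smallest weight affects the cost and the required accuracy, but not the order.

*b) Smoothness of the score function:* Corollary 8 needs smoothness only at noise level zero, and needs none of the estimates. We do not know whether a polynomial-time algorithm can reach every order below $\kappa^*$ without admissibility. The gap is a constant factor in $\alpha-1$ for $\kappa\ge2$, and it grows as $\kappa\to1$.

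*c) Score estimation error:* The polynomials in Theorem 4 have large degrees, so the corrector is not practical as stated. We have not treated the endpoint $\alpha=\kappa^*$ or the reverse divergence $\mathcal R_\alpha(\widehat\mu\|\mu)$.

## VI. Conclusion

For smooth targets with concentrated components, mean-square score accuracy suffices for Rényi convergence up to order $1+\Theta(1/\kappa)$. The exponential integrability needed by Girsanov arguments can be produced by the sampler itself. Beyond order $\kappa/(\kappa-1)$, neither score moments nor subexponentially many samples suffice, so a guarantee requires further information about the tails.

## Appendix A: Proof of Theorem 4

After dividing by $\ell$, we may assume $\ell=1$. Let $\mathsf H_s\varphi(x)=\mathbb E\varphi(x+\sqrt s\,\Xi)$ denote the heat semigroup on $\mathbb R^n$.

### A. The Algorithm

Set
$$\theta=\frac\eta{1000},\quad R_1=\frac{R^2+n}\theta,\quad\rho=\frac{\theta^2}{2n},\quad\tau=1-2\rho,\quad\Lambda=R_1\sqrt{\frac n\rho},\quad\lambda=\frac{8R_1^2\Lambda}{\theta^4}.$$
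Choose a step $h$ dividing $\tau$, an integer $m\ge2dR_1^2/\eta$, and the tolerance $\delta\le1$ so that
$$\max\Big\{\frac{2\Lambda\sqrt h}\rho,\ \Lambda\sqrt{\frac n{\rho m}},\ R_1\sqrt{\frac{5\delta}\rho}\Big\}\le\frac{\theta^2}{2\lambda}.\tag{10}$$
This is possible with $1/h$, $m$ and $1/\delta$ at most $\mathsf M^C$.

Let $f$ and $g$ be the projections of $F$ and $G$ onto the ball of radius $R_1$. Then $f$ is 1-Lipschitz. The function $|F-f|=(|F|-R_1)_+$ is 1-Lipschitz and at most $|F|^2/(4R_1)$. Since $|F(x)|\le R+|x|$, we obtain
$$\|F-f\|_{L^2(\xi^n)}\le\theta,\qquad\|g-f\|_{L^2(\xi^n)}\le R_1\sqrt{5\delta}.\tag{11}$$

Define
$$\widehat{\mathsf J}(x)=\frac1{m\sqrt\rho}\sum_{i=1}^mg(x+\sqrt\rho\,\Xi_i)\,\Xi_i^\top,\qquad\widehat\phi(x)=\big(\|\widehat{\mathsf J}(x)\|_{\rm op}-1\big)_+,\qquad\phi=\mathbb E\widehat\phi .$$
The matrix $\widehat{\mathsf J}(x)$ has mean $\nabla\mathsf H_\rho g(x)$. In Frobenius norm, its second moment is at most $\Lambda^2$ and its variance is at most $\Lambda^2/m$. In particular, $0\le\phi\le\Lambda$.

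For $t\in[0,\tau]$, put $q_t=\mathsf H_s\phi$ with $s=1-\rho-t\ge\rho$. Let $\widehat{\nabla q_t}(x)$ be the average of $m$ independent copies of $s^{-1/2}\widehat\phi(x+\sqrt s\,\Xi)\,\Xi$. This estimator is unbiased for $\nabla q_t(x)$, and
$$\big\|\widehat{\nabla q_t}(x)-\nabla q_t(x)\big\|_2\le\Lambda\sqrt{\frac n{\rho m}},\qquad\|\nabla^2q_t\|_F\le\frac{\sqrt2\,\Lambda}\rho.\tag{12}$$
The second bound follows from $\nabla^2q_t(x)=s^{-1}\mathbb E[\phi(x+\sqrt s\,\Xi)(\Xi\Xi^\top-I)]$ and $\operatorname{Var}(\Xi^\top\Sigma\Xi)=2\|\Sigma\|_F^2$ for symmetric $\Sigma$.

One *run* on input $x$ proceeds as follows. Draw a Brownian bridge $W$ from $W_0=0$ to $W_1=x$. Using fresh randomness in each step, define the shadow path
$$Z_t=W_t+\int_0^tv_s\,\mathrm ds,\qquad v_s=-\lambda\,\widehat{\nabla q_{jh}}(Z_{jh})\quad\text{for }s\in[jh,(j+1)h).$$
Return $g(Z_\tau+\sqrt{2\rho}\,\Xi)$. Only the values of $W$ at multiples of $h$ are needed.

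The output $\widetilde F(x)$ of Correct is the average of $m$ independent runs. It uses at most $m(m^2/h+1)$ queries. Let $\overline F(x)=\mathbb E\widetilde F(x)$.

### B. An Entropy Inequality

**Lemma 12.** *If $\pi$ has a bounded positive density with respect to $\xi^n$, then*
$$\mathbb E_\pi|\overline F-F|^2\le22\,\mathcal D_{\rm KL}(\pi\|\xi^n)+\eta .$$

*Proof.* Consider one run with input $W_1\sim\pi$. The law of $W$ is Wiener measure reweighted by $\frac{\mathrm d\pi}{\mathrm d\xi^n}(W_1)$. Föllmer's formula [18] gives an adapted drift $u$ and a Brownian motion $B$ such that
$$\mathrm dW_t=u_t\,\mathrm dt+\mathrm dB_t,\qquad U^2:=\mathbb E\int_0^1|u_t|^2\mathrm dt=2\mathcal D_{\rm KL}(\pi\|\xi^n).$$
The random seeds of the estimators are independent of $W$, so we may add them to the filtration.

Put $a=u+v$, so that $\mathrm dZ_t=a_t\,\mathrm dt+\mathrm dB_t$. For a process $y$, write $\|y\|_{[t]}^2=\mathbb E\int_0^t|y_s|^2\mathrm ds$. The quantity $A=\|a\|_{[\tau]}$ is finite because $v$ has bounded second moments. All functions to which we apply Itô's formula below are smooth with bounded derivatives.

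*Step 1: The penalty.* Let $e=\mathsf H_\rho(g-f)$, so that $|e|\le2R_1$. Jensen's inequality gives $\|\nabla\mathsf H_\rho g\|_{\rm op}\le1+\phi$. Since $\|\nabla\mathsf H_\rho f\|_{\rm op}\le1$, we have
$$\|\nabla e\|_{\rm op}\le2+\phi\quad\text{everywhere}.\tag{13}$$
Conversely, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\phi\le\|\nabla e\|_{\rm op}+\frac\Lambda{\sqrt m}\le\Big(\frac{\mathsf H_\rho|g-f|^2}\rho\Big)^{1/2}+\frac\Lambda{\sqrt m}.$$
Apply $\mathsf H_{1-\rho}$ at the origin. By (10) and (11), $\lambda q_0(0)\le\theta^2$.

*Step 2: The energy of the shadow.* Let $\zeta_t=v_t+\lambda\nabla q_t(Z_t)$. Since $(\partial_t+\frac12\Delta)q_t=0$, we have $\mathrm d\nabla q_t(Z_t)=\nabla^2q_t(Z_t)\,\mathrm dZ_t$. By (12), for $t\in[jh,(j+1)h)$,
$$\|\nabla q_t(Z_t)-\nabla q_{jh}(Z_{jh})\|_2\le\frac{2\Lambda\sqrt h}\rho(1+A).$$
Together with (10) and (12), this yields $\|\zeta\|_{[\tau]}\le\theta^2(1+A)$.

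Itô's formula also gives
$$\lambda\mathbb Eq_t(Z_t)=\lambda q_0(0)+\mathbb E\int_0^t\langle\zeta_s-v_s,a_s\rangle\,\mathrm ds.$$
Since $2\langle v,a\rangle=|a|^2+|v|^2-|u|^2$, it follows that
$$\|a\|_{[t]}^2+\|v\|_{[t]}^2+2\lambda\mathbb Eq_t(Z_t)\le U^2+2\theta^2+2\theta^2(1+A)A\le U^2+3\theta^2(1+A^2).$$
Taking $t=\tau$ shows that $1+A^2\le\frac43(1+U^2)$. Hence, with $\overline U=U+2\theta(1+U)$,
$$\|a\|_{[t]}^2+\|v\|_{[t]}^2+2\lambda\mathbb Eq_t(Z_t)\le\overline U^2\qquad\text{for all }t\le\tau.\tag{14}$$

*Step 3: The error along the shadow.* Let $M_t=\mathsf H_{1-\rho-t}|e|^2$ and $\omega(t)=\mathbb EM_t(Z_t)$. By (10) and (11), $\omega(0)\le\theta^2$. By (13),
$$|\nabla M_t|\le2\mathsf H_{1-\rho-t}\big(|e|(2+\phi)\big)\le4\sqrt{M_t}+4R_1q_t .$$
Since $q_t\le\Lambda$, inequality (14) and the choice of $\lambda$ give
$$4R_1\|q_t(Z_t)\|_2\le4R_1\overline U\sqrt{\Lambda/(2\lambda)}=\theta^2\overline U .$$
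Itô's formula and $A\le\overline U$ now imply
$$\omega(t)\le\theta^2(1+\overline U^2)+4\int_0^t\sqrt{\omega(s)}\,\|a_s\|_2\,\mathrm ds .$$
The square root of the right side has derivative at most $2\|a_t\|_2$. Also $M_\tau\ge|\mathsf H_{2\rho}(g-f)|^2$ by Jensen's inequality. Therefore
$$\|\mathsf H_{2\rho}(g-f)(Z_\tau)\|_2\le\sqrt{\omega(\tau)}\le\theta(1+\overline U)+2A.\tag{15}$$

*Step 4: Return to the input.* Since $f$ is 1-Lipschitz and $2\rho n=\theta^2$,
$$|\mathsf H_{2\rho}f-f|\le\theta,\qquad\|Z_\tau-W_\tau\|_2\le\|v\|_{[\tau]},\qquad\|W_\tau-W_1\|_2\le\theta(1+U).$$
Moreover, $B_1\sim\xi^n$ and $\|W_1-B_1\|_2\le U$, so (11) gives $\|(F-f)(W_1)\|_2\le\theta+U$.

We have $\overline F(W_1)=\mathbb E[\mathsf H_{2\rho}g(Z_\tau)\mid W_1]$, and $2A+\|v\|_{[\tau]}\le\sqrt5\,\overline U$ by (14). Adding the preceding bounds to (15) gives
$$\|\overline F-F\|_{L^2(\pi)}\le(\sqrt5+\theta)\overline U+(1+\theta)U+4\theta\le3.25\,U+9\theta .$$
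The square of the right side is at most $11U^2+2500\theta^2\le11U^2+\eta$. ∎

### C. Completion of the Proof

Let $\chi_k=\min\{|\overline F-F|^2/22,\,k\}$, and apply Lemma 12 to $\pi\propto e^{\chi_k}\xi^n$. This gives
$$\log\mathbb E_{\xi^n}e^{\chi_k}=\mathbb E_\pi\chi_k-\mathcal D_{\rm KL}(\pi\|\xi^n)\le\eta/22.$$
By monotone convergence, $\mathbb E_{\xi^n}e^{|\overline F-F|^2/22}\le e^{\eta/22}$.

Fix the input $x$ and let $Y=\widetilde F(x)-\overline F(x)$. Each run returns a vector of norm at most $R_1$, so Hoeffding's lemma gives $\mathbb Ee^{\langle z,Y\rangle}\le e^{R_1^2|z|^2/(2m)}$. Hence
$$\mathbb Ee^{|Y|^2/3}=\mathbb Ee^{\sqrt{2/3}\,\langle\Xi,Y\rangle}\le\Big(1-\frac{2R_1^2}{3m}\Big)^{-d/2}\le e^{\eta/2}.$$
The inequality $|y+z|^2/25\le|y|^2/3+|z|^2/22$ now proves (3). ∎

## Appendix B: Proof of Theorem 7

Rescale so that $L=1$. Assumption 5 then holds with $\sigma^2=\kappa$. Put $b=-\nabla V$ and $T_0=Nh=1/16$. Let $P$ be the transition kernel over time $T_0$ of the Langevin diffusion
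$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,$$
which preserves $\mu$. Let $Q$ be the kernel defined by steps 2–4 of Algorithm 1. Every smallness condition on $\delta$ below follows from (5) when $C$ is large enough.

### A. Technical Lemmas

If a random vector $Y\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle z,Y\rangle}\le e^{|z|^2/2}$ for all $z$, then
$$\mathbb E|Y|^2\le n,\qquad\mathbb Ee^{|Y|^2/(4n)}\le\sqrt2,\qquad\|Y\|_\psi\le2\sqrt n.\tag{16}$$
The first bound follows by expanding at $z=0$. The other two follow by averaging over $z=\Xi/\sqrt{2n}$.

The hypothesis holds for standard Gaussian vectors. It also holds for $b(X)$ with $X\sim\mu$, which is the score concentration lemma used in [3]. To see this, integrate $e^{-V(x+z)}\ge e^{-V(x)+\langle z,b(x)\rangle-|z|^2/2}$ over $x$.

The next lemma is a case of the Girsanov estimate in [3].

**Lemma 13 (Change of Measure).** *Let $\mathrm dX_t=\beta_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ on $[0,T_0]$ under $\mathbb P$. Let $D$ be progressively measurable, with $\|D_t\|_\psi\le2.2$ for all $t$. Then there is a measure $\mathbb P'$, with the same initial law, under which $X$ has drift $\beta+D$. Every event $\mathcal A$ satisfies $\mathbb P'(\mathcal A)\le2^{1/4}\,\mathbb P(\mathcal A)^{1/2}$.*

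*Proof.* Let $M=\int\langle D,\mathrm dB\rangle/\sqrt2$ and $\mathcal E(M)=e^{M-[M]/2}$, evaluated at $T_0$. Since $3T_0\le2.2^{-2}$, Jensen's inequality in time gives $\mathbb Ee^{6[M]}\le2$. Thus Novikov's condition holds, and Girsanov's theorem applies to $\mathbb P'=\mathcal E(M)\mathbb P$. From $\mathcal E(M)^2=\mathcal E(4M)^{1/2}e^{3[M]}$ we obtain $\mathbb E\,\mathcal E(M)^2\le\sqrt2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 14 (Harnack Inequality [19]).** *For $p>1$, all $x,y$, and every event $A$,*
$$P(x,A)\le P(y,A)^{1/p}\exp\Big(\frac{5|x-y|^2}{p-1}\Big).$$

*Proof.* Let $X$ be the diffusion started at $x$, and put $Y_t=X_t+(1-t/T_0)(y-x)$. Define $M$ as above, with
$$D_t=b(Y_t)-b(X_t)+(y-x)/T_0.$$
Then $|D_t|\le17|x-y|$, so $[M]\le10|x-y|^2$. Under $\mathcal E(M)\mathbb P$, the process $Y$ is the diffusion started at $y$, and $Y_{T_0}=X_{T_0}$. Hölder's inequality gives
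$$P(x,A)\le P(y,A)^{1/p}\big(\mathbb E\,\mathcal E(M)^{-1/(p-1)}\big)^{1-1/p}.$$
Now use $\mathcal E(M)^{-s}=\mathcal E(-sM)e^{s(s+1)[M]/2}$ with $s=1/(p-1)$. ∎

### B. Proof of the Theorem

*Step 1: Most starting points are good.* Let $\mathcal B=\{|S-b|>\delta\}$, so that $\mu(\mathcal B)\le\delta$. Let $S'$ equal $S$ outside $\mathcal B$ and $b$ on $\mathcal B$. Write $k(t)=\lfloor t/h\rfloor$.

Take the Langevin diffusion with $X_0\sim\mu$, and set $D_t=S'(X_{k(t)h})-b(X_t)$. By stationarity and (16),
$$\|D_t\|_\psi\le2\delta+2h\sqrt d+2\sqrt{2hd}\le1.$$
Under the measure of Lemma 13, the sequence $(X_{kh})$ is the chain (4) with field $S'$, Gaussian inputs, and initial law $\mu$. It therefore visits $\mathcal B$ before step $N$ with probability at most $2\sqrt{N\delta}$. The same holds for the chain with field $S$, because the two chains agree up to their first visit.

Put $R_0=\sqrt{8d/w}$. Call $y$ *good* if $|b(y)|\le R_0$ and the chain (4) from $y$ visits $\mathcal B$ before step $N$ with probability at most $\delta^{1/4}$. Markov's inequality gives
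$$\mu(y\text{ is not good})\le w/8+2\sqrt N\delta^{1/4}\le w/4-\delta.\tag{17}$$

*Step 2: Comparison from a good starting point.* Fix a good $y$. Let $x_k(z)$ be the chain (4) with $b$ in place of $S$, and put $F_k(z)=b(x_k(z))$. The map $x\mapsto x+hb(x)$ is $(1+h)$-Lipschitz. Induction gives
$$\operatorname{Lip}(F_k)\le e^{T_0}\sqrt{2T_0}\le2/5,\qquad|F_k(0)|\le e^{T_0}|b(y)|\le2R_0.$$
If $\hat x$ avoids $\mathcal B$, then $|\hat x_k-x_k|\le(e^{T_0}-1)\delta$, and so $|G_k-F_k|\le2\delta$. Thus
$$\xi^{kd}\big(|G_k-F_k|>2\delta\big)\le\delta^{1/4}.$$
Theorem 4 shows that $E_k=\widetilde F_k-F_k(\Xi_1,\dots,\Xi_k)$ satisfies $\|E_k\|_\psi\le2$. This also holds for $k=0$, since a good point lies outside $\mathcal B$.

Realize $\sqrt h\,\Xi_k$ as the increments of a Brownian motion $B$, and include the seeds of Correct in the initial $\sigma$-field. The output of step 4 of the algorithm is the endpoint of the adapted process
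$$\widetilde X_t=y+\int_0^t\widetilde F_{k(s)}\,\mathrm ds+\sqrt2B_t.$$
For $k=k(t)$,
$$\widetilde X_t-x_k=\int_0^tE_{k(s)}\,\mathrm ds+(t-kh)F_k+\sqrt2(B_t-B_{kh}).$$
The mismatch $D_t=b(\widetilde X_t)-\widetilde F_k$ satisfies $|D_t|\le|E_k|+|\widetilde X_t-x_k|$. By (16), $\|F_k\|_\psi\le4R_0+\sqrt{Nd}$. Since $h\le w/(8000d)$,
$$\|D_t\|_\psi\le2(1+T_0)+h\big(4R_0+\sqrt{Nd}\big)+2\sqrt{2hd}\le2.2.$$
Under the measure of Lemma 13, $\widetilde X$ is the Langevin diffusion from $y$. Hence
$$P(y,A)\le2^{1/4}Q(y,A)^{1/2}\qquad\text{for every good }y\text{ and every }A.\tag{18}$$

*Step 3: All events are covered.* Fix $A$, and let $\beta=\int Q(y,A)\,\nu(\mathrm dy)$. Let $\mathcal Y$ be the set of good $y$ with $Q(y,A)\le4\beta/w$. Markov's inequality under $\nu$, together with (5) and (17), gives $\mu(\mathcal Y^c)\le w/2$. Therefore $\mu_i(\mathcal Y)\ge1/2$ for every $i$.

The function $r(x)=\operatorname{dist}(x,\mathcal Y)$ is 1-Lipschitz and vanishes on $\mathcal Y$. Let $r_i=\mathbb E_{\mu_i}r$. The lower-tail bound from Assumption 5 gives $1/2\le e^{-r_i^2/(2\kappa)}$. By (16) with $n=1$,
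$$\mathbb E_{\mu_i}e^{r^2/(8\kappa)}\le e^{r_i^2/(4\kappa)}\,\mathbb E_{\mu_i}e^{(r-r_i)^2/(4\kappa)}\le2.$$
Apply Lemma 14 with $p=1+40\kappa$, use (18), and take the infimum over $y\in\mathcal Y$. By invariance of $\mu$,
$$\mu(A)=\int P(x,A)\,\mu(\mathrm dx)\le\Big(\frac{6\beta}w\Big)^{1/(2p)}\mathbb E_\mu e^{r^2/(8\kappa)}\le2\Big(\frac{6\beta}w\Big)^{1/(2p)}.$$
Since $2p\le82\kappa$ and $\widehat\mu(A)\ge\vartheta\beta$, this proves (7).

*Step 4: The Rényi bound.* By (7), the density $\varrho=\mathrm d\mu/\mathrm d\widehat\mu$ exists. Put $c_0=\vartheta w/6$, $q=82\kappa$ and $a=1/(200\kappa)$. For $A=\{\varrho>t\}$ we have $\widehat\mu(A)\le\mu(A)/t$, so (7) implies
$$\mu(\varrho>t)\le4(c_0t)^{-1/(q-1)}.$$
Since $2a(q-1)\le0.82$,
$$\mathbb E_\mu(c_0\varrho)^{2a}\le1+4\int_1^\infty s^{-1/0.82}\,\mathrm ds\le20.$$
In particular, $\mathbb E_\mu\varrho^{2a}\le20/c_0$.

Let $A_0=\{\varrho>e^{\epsilon/2}\}$. Since $\widehat\mu\ge(1-\vartheta)\nu$,
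$$e^{-\epsilon/2}\mu(A_0)\ge\widehat\mu(A_0)\ge(1-\vartheta)\mu(A_0)-\delta.$$
As $1-\vartheta-e^{-\epsilon/2}\ge\epsilon/4$, we get $\mu(A_0)\le4\delta/\epsilon$. If $\delta\le c_0a^2\epsilon^3/320$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\mu\varrho^a\le e^{a\epsilon/2}+\sqrt{\frac{80\delta}{c_0\epsilon}}\le e^{a\epsilon/2}+\frac{a\epsilon}2\le e^{a\epsilon}.$$
This proves (6) at order $1+a$, and monotonicity gives the smaller orders.

Finally, each query to $G_k$ costs at most $N$ queries to $S$. The bound on the number of queries therefore follows from Theorem 4. ∎

## Appendix C: Proof of Corollary 8

It suffices to verify (5) with $\delta=(w\vartheta/(d\kappa))^C$. We use the early-stopping theorem of Chen, Lee and Lu [5, Sec. 2.2]. Let $T\ge1$, $t_*\le1/4$ and $K\ge Cd(T+\log(1/t_*))$. For every target with finite second moment, their exponentially decreasing grid gives
$$\mathcal D_{\rm KL}(p_{t_*}\|\nu)\le C\Big((d+m_2)e^{-T}+T\varepsilon_{\rm sc}^2+\frac{d^2(T+\log(1/t_*))^2}K\Big).\tag{19}$$

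Write $X_t=X_t^{\rm OU}$ and let $t\le1$. Then $\mathbb E|X_t-X_0|^2\le r_t^2:=2t(d+m_2)$. Integration by parts gives $\mathbb E\langle X_0,\nabla V(X_0)\rangle=d$, and (16) gives $\mathbb E|\nabla V(X_0)|^2\le Ld$. In particular, $1/L\le m_2/d$.

The differential entropy of $X_t$ is at least that of $X_0$ minus $td$. Also $\mathbb E\langle\nabla V(X_0),X_t-X_0\rangle\le0$. By smoothness,
$$\mathcal D_{\rm KL}(p_t\|\mu)\le td+\mathbb E[V(X_t)-V(X_0)]\le td+Lr_t^2/2.\tag{20}$$
The identity $s_t(X_t)=-e^t\,\mathbb E[\nabla V(X_0)\mid X_t]$ gives $\|s_t+\nabla V\|_{L^2(p_t)}\le Lr_t+2t\sqrt{Ld}$. Hence
$$\mu\big(|S_t+\nabla V|>\sqrt L\delta\big)\le\operatorname{TV}(p_t,\mu)+\frac{\big(\varepsilon_{\rm sc}+Lr_t+2t\sqrt{Ld}\big)^2}{L\delta^2}.\tag{21}$$

Choose $1/t_*$ and $e^T$ to be sufficiently large fixed powers of $\mathsf M$. Then choose $K$ and $1/\varepsilon_{\rm sc}$ in the same way. Inequalities (19)–(21) and Pinsker's inequality give (5). ∎

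## Appendix D: Proof of Theorem 9

We hide a heavier tail in a random direction or subspace, in the spirit of the hidden-direction constructions of [23].

*a) Reduction:* We construct distributions $\mu_\omega\propto e^{\chi_\omega}\xi^d$ with $\chi_\omega\ge0$, together with cones $C_\omega$, indexed by a random parameter $\omega$. For positive constants $I,J,c_0$ with $\gamma:=J-\alpha^*I>0$, they will satisfy
$$\mathbb P_\omega(x\in C_\omega)\le e^{-Jd}\ \text{ for all }x,\qquad\mu_\omega(C_\omega)\ge e^{-Id-o(d)},\tag{22}$$
$$\mu_\omega(\chi_\omega>0)+\mathbb E_{\mu_\omega}|\nabla\chi_\omega|^p\le e^{-c_0d+o(d)}\quad\text{uniformly for }1\le p\le\sqrt d.\tag{23}$$
We first show that these properties imply the theorem with $c=\min\{\gamma/4,c_0/3\}$.

The commutation rule for the OU semigroup gives
$$s_t(x)+x=e^{-t}\,\mathbb E\Big[\nabla\log\frac{\mathrm d\mu}{\mathrm d\xi^d}(X_0^{\rm OU})\ \Big|\ X_t^{\rm OU}=x\Big].\tag{24}$$
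The first claim follows from (23), (24) and Jensen's inequality.

For the second claim, run the learner on samples from $\xi^d$. Its output is then independent of $\omega$. By (22) and Markov's inequality,
$$\widehat\mu(C_\omega)\le e^{-Jd+\gamma d/2}\tag{25}$$
except with probability $e^{-\gamma d/2}$.

The normalizing constant of $\mu_\omega$ is at least one, so $\operatorname{TV}(\mu_\omega,\xi^d)\le\mu_\omega(\chi_\omega>0)$. Replacing the samples by samples from $\mu_\omega$ therefore raises the failure probability by at most $e^{cd-c_0d+o(d)}$. For large $d$ and some fixed $\omega$, inequality (25) holds with probability at least $1-e^{-cd}$. On this event, (2) gives
$$\mathcal R_\alpha(\mu_\omega\|\widehat\mu)\ge\alpha^*\log\mu_\omega(C_\omega)-\log\widehat\mu(C_\omega)\ge\gamma d/2-o(d)\ge cd.$$

*b) Setting (i):* Here $\alpha^*<\kappa$. Put $\beta=1-1/\kappa$. For $b\in(0,1/2)$, set
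$$I=\frac{b^2-\beta(b-b^2)^2}2,\qquad J=\frac{b^2}{2(1+b^2)}.$$
Since $I/J\to1/\kappa$ as $b\to0$, we can fix $b$ with $J>\alpha^*I$. Let $\omega$ be a uniform unit vector, let $r=b^2\sqrt d$, and define
$$\chi_\omega(x)=\frac\beta2\big(\langle\omega,x\rangle-r\big)_+^2,\qquad C_\omega=\{x\ne0:\langle\omega,x\rangle\ge\sqrt{2J}\,|x|\}.$$
Then $\mu_\omega\in\mathcal C(1,\sqrt\kappa)$.

For $z>0$, the unnormalized density of $z=\langle\omega,X\rangle-r$ is at most $e^{-r^2/2}e^{-z^2/(2\kappa)}$. Thus the normalizing constant tends to one. The Gaussian moment bound $\mathbb E|\mathcal N(0,\kappa)|^p\le(\kappa p)^{p/2}=e^{o(d)}$ gives (23) with $c_0=b^4/2$.

A spherical cap $\{\omega:\omega_1\ge s\}$ has measure at most $e^{-ds^2/2}$ [24, Lemma 2.2]. This gives the first part of (22).

For the second part, $C_\omega$ contains every $x$ with $\langle\omega,x\rangle\in[b\sqrt d,b\sqrt d+1]$ whose orthogonal component has squared norm at most $d$. Under $\mu_\omega$ these two conditions are independent. The first has probability at least $e^{-Id-O(\sqrt d)}$. The second has probability at least $1/d$, by Markov's inequality.

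*c) Setting (ii):* Let $\omega$ be the orthogonal projection onto a uniformly random subspace of dimension $k=\lfloor d/2\rfloor$. Put
$$C_\omega=\{x\ne0:|\omega x|^2\ge\tfrac23|x|^2\}.$$
By concentration on the sphere, the first part of (22) holds for large $d$ with a universal $J\in(0,1)$. Let $I=J/(2\alpha^*)$ and $\Upsilon(t)=(t^2-1)/2-\log t$. Define
$$\varphi(0)=0,\qquad\varphi'(t)=\big(\Upsilon'(\min\{t,2\})-\Upsilon'(1+I)\big)_+,\qquad\chi_\omega(x)=k\,\varphi\big(|\omega x|/\sqrt k\big).$$
Then $0\le\varphi''\le2$ almost everywhere, and $0\le\varphi'(t)\le\frac34\min\{t,2\}$. Hence $0\preceq\nabla^2\chi_\omega\preceq2I_d$, and the score of $\mu_\omega$ is 1-Lipschitz.

Since $\varphi(t)-3t^2/8$ is nonincreasing, $|\omega X|$ is stochastically dominated by twice the norm of a standard Gaussian vector in $\mathbb R^k$. The direction of $\omega X$ is uniform, and the orthogonal component is an independent standard Gaussian vector. Spherical averages of $e^{\langle z,x\rangle}$ increase with the radius, so $\mathbb Ee^{\langle z,X\rangle}\le e^{2|z|^2}$.

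The variable $t=|\omega X|/\sqrt k$ has density proportional to $t^{-1}e^{-k(\Upsilon-\varphi)(t)}$. The function $\Upsilon-\varphi$ is convex and equals $\Upsilon$ on $(0,1+I]$. Its slope on $[1,2]$ is at most $\Upsilon'(1+I)\le2I$. Laplace's method gives
$$\mu_\omega(t>1+I)\le e^{-k\Upsilon(1+I)+o(d)},\qquad\mu_\omega(t\ge2)\ge e^{-2Ik-o(d)}.$$
Since $|\nabla\chi_\omega|\le\frac32\sqrt k\,\mathbf 1\{t>1+I\}$, the first bound proves (23) with $c_0=\Upsilon(1+I)/2$.

Finally, $C_\omega$ contains the event that $t\ge2$ and $|X-\omega X|^2\le2k$. The latter condition is independent of $t$ and has probability tending to one. This completes the proof of (22). ∎

## Appendix E: Proof of Theorem 11

In this appendix, $C$ depends only on $L$ and $\sigma$. A bar denotes time reversal, as in $\bar a_t=a_{T-t}$. Since $\alpha<\kappa^*$, we have $\alpha^*>\kappa$.

Let $\pi$ have a bounded positive density with respect to $\mu$, and put $H=\mathcal D_{\rm KL}(\pi\|\mu)$. We will show that
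$$\mathcal D_{\rm KL}(\pi\|\nu)\le\alpha^*H+\Delta,\tag{26}$$
where $\Delta$ is the right side of (9).

This suffices, by the variational formula for Rényi divergence [20]. Explicitly, let $\varrho_k=\min\{\mathrm d\mu/\mathrm d\nu,k\}$ and $\pi\propto\varrho_k^{\alpha-1}\mu$. Then
$$\mathcal D_{\rm KL}(\pi\|\nu)\ge H+\mathbb E_\pi\log\varrho_k=\alpha^*H+\frac1{\alpha-1}\log\mathbb E_\mu\varrho_k^{\alpha-1},$$
and (9) follows as $k\to\infty$.

*Step 1: A coupling.* Reweight the exact reverse process by $\frac{\mathrm d\pi}{\mathrm d\mu}$ evaluated at its endpoint. By Girsanov's theorem, the resulting process has an initial law $\pi_0$, ends with law $\pi$, and satisfies
$$\mathrm dX_t=\big(X_t+2\bar s_t(X_t)+\sqrt2u_t\big)\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad H=H_0+\frac12\mathbb E\int_0^T|u_t|^2\mathrm dt,$$
where $H_0=\mathcal D_{\rm KL}(\pi_0\|p_T)$.

By (8) and Talagrand's inequality [21], we can couple $X_0$ with $X_0'\sim p_T$ so that $\bar a_0\mathbb E|X_0-X_0'|^2\le2H_0$. Let $X'$ solve the same equation with $u=0$ and the same $B$, and put $z=X-X'$. By (8), $|z_t|\le y_t$, where
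$$\dot y=(1-2\bar a)y+\sqrt2|u|,\qquad y_0=|z_0|.$$
Since $\int_0^\infty|a_t-1|\,\mathrm dt\le C$, we have $\exp\int_s^t(1-2\bar a)\le Ce^{-(t-s)}$. Young's convolution inequality and (8) give
$$\mathbb E\int_0^Ty_t^2\,\mathrm dt\le CH,\qquad|\dot y|+|\dot z|\le C(y+|u|).\tag{27}$$

*Step 2: The sharp constant.* Both $g=\bar a$ and $g=\bar b$ solve $\dot g=2g(g-1)$. For any such $g$,
$$\tfrac12(\dot y-y+2gy)^2=\tfrac12(\dot y-y)^2+\tfrac{\mathrm d}{\mathrm dt}(gy^2).$$
Put $\mathcal J=\frac12\int_0^T(\dot y-y)^2\mathrm dt$. Integrating the identity for each choice of $g$ gives
$$\bar a_0y_0^2+\int_0^T|u|^2\mathrm dt=\mathcal J+\sigma^{-2}y_T^2,$$
$$\bar b_0y_0^2+\int_0^T\big(|u|+\sqrt2(\bar b-\bar a)y\big)^2\mathrm dt=\mathcal J+Ly_T^2.$$
The second expression is at most $\kappa$ times the first. Since $\bar b_0\ge\bar a_0$, we obtain
$$\frac12\mathbb E\int_0^T\big(|u|+\sqrt2(\bar b-\bar a)y\big)^2\mathrm dt\le(\kappa-1)H_0+\kappa(H-H_0)=\kappa H-H_0.\tag{28}$$

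*Step 3: The drift mismatch.* For $t\in[t_k,t_{k+1})$, let $D_t(X)=\bar s_t(X_t)-\bar S_{t_k}(X_{t_k})$. Data processing and the Girsanov bound for relative entropy give
$$\mathcal D_{\rm KL}(\pi\|\nu)\le\mathcal D_{\rm KL}(\pi_0\|\xi^d)+\frac12\mathbb E\int_0^T|u_t+\sqrt2D_t(X)|^2\mathrm dt.\tag{29}$$
Put $c=(\bar a+\bar b)/2$ and $r=(\bar b-\bar a)/2$. These functions and their derivatives are bounded by $C$. Admissibility and (27) imply
$$|D_t(X)-D_t(X')|\le|c_tz_t-c_{t_k}z_{t_k}|+r_ty_t+r_{t_k}y_{t_k}\le(\bar b_t-\bar a_t)y_t+C\int_{t_k}^t(y_s+|u_s|)\,\mathrm ds.$$
By (27), the last term has squared $L^2(\mathrm dt\otimes\mathbb P)$ norm at most $Ch^2H$. Let $\mathcal E=\mathbb E\int_0^T|D_t(X')|^2\mathrm dt$. For any $\theta\in(0,1)$, inequality (28) bounds the second term of (29) by
$$(1+\theta)(\kappa H-H_0)+\frac C\theta(h^2H+\mathcal E).\tag{30}$$

The process $X'$ is the exact reverse process. As in [25], Itô's formula and the Fokker–Planck equation give
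$$\mathrm d\bar s_t(X_t')=-\bar s_t(X_t')\,\mathrm dt+\sqrt2\,\nabla\bar s_t(X_t')\,\mathrm dB_t.$$
By (8), $\|\nabla s_t\|_F^2\le Cd$ and $\mathbb E_{p_t}|s_t|^2=-\mathbb E_{p_t}\operatorname{div}s_t\le Cd$. Hence $\mathcal E\le2T\varepsilon_{\rm sc}^2+CTdh$.

*Step 4: The initial law.* Let $f=\log(\mathrm dp_T/\mathrm d\xi^d)$ and $\mathcal I=\mathbb E_{p_T}|\nabla f|^2$. By (24), $\mathcal I\le Ce^{-2T}(d+m_2)$. By (8), $\nabla^2f\preceq Ce^{-2T}I$. The Gaussian log-Sobolev inequality gives $\mathbb E_{p_T}f\le\mathcal I/2$. Expanding $f(X_0)$ around $X_0'$ and using $\mathbb Ey_0^2\le CH$, we obtain
$$\mathcal D_{\rm KL}(\pi_0\|\xi^d)=H_0+\mathbb Ef(X_0)\le H_0+\frac{\mathcal I}\theta+C(\theta+e^{-2T})H.\tag{31}$$

Combining (29)–(31) yields
$$\mathcal D_{\rm KL}(\pi\|\nu)\le\Big[\kappa+C\Big(\theta+e^{-2T}+\frac{h^2}\theta\Big)\Big]H+\frac C\theta(\mathcal I+\mathcal E).$$
Since $\alpha^*>\kappa$, we can choose $\theta$ small, and then $C_\alpha$ large, so that the bracket is at most $\alpha^*$. This proves (26). ∎
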